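\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\tilt}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem Statement}

\title{The Exact Breakdown Point of Federated Support Recovery\\ with One-shot Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

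\begin{abstract}
In federated sparse regression, clients can recover the support by thresholding their marginal correlations and voting once. We ask what fraction of rogue clients \emph{any} one-shot protocol can survive, with no limit on the number of clients or on computation. We consider Gaussian predictors, sparsity $s$, noise variance $\eta^2$, $n=\calO(s)$ samples per client, and a dimension that is at least a large power of $s$. We prove that the answer is asymptotically
\[
1-\frac{1}{2\Phi\big(\tfrac12\sqrt{n/(s+\eta^2)}\big)}
\]
for every message length from $2$ to $(\frac12-\epsilon)\log_2 n$ bits per coordinate, and that a signed vote attains it. This holds even when the noise is so small that one uncompressed sample per client would defeat any rogue minority. At low noise and with $b$ bits per coordinate, the answer has order $\min\{1,(\sqrt n+2^b)/\sqrt s\}$, up to a factor $2^{\epsilon b}$. Thus clients with $o(s)$ samples face a sharp threshold for robustness at $\frac12\log_2 s$ bits per coordinate.
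\end{abstract}

\section{Introduction}

A federated server cannot inspect its clients, and some of them may lie. Recruiting more clients removes sampling error, but it does not dilute a fixed fraction of liars. Each honest message must therefore carry enough evidence on its own.

Barik and Honorio \cite{BH} gave a simple method for recovering the support of an $s$-sparse regression vector in $\real^d$. Every client thresholds its marginal correlations and sends $d$ bits, and the server takes a majority vote. For independent predictors, they showed that order $s\log\frac{1}{1-2\beta}$ samples per client suffice against a rogue fraction $\beta$ close to $\frac12$. The method is wasteful in an obvious way: when it tests one coordinate, it treats the other $s-1$ active coordinates as noise. A server with raw data can subtract their contribution. If the true noise is small, such a server needs only one sample per client.

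One might expect a better encoder, or a few more bits per coordinate, to recover part of this loss. We show that to first order it recovers nothing. Once the votes keep their signs, voting is optimal including the constant. It remains optimal among protocols with far longer messages.

\paragraph{Related work.}
Signed votes appear in robust optimization \cite{Bern} and in distributed sparse regression \cite{FN}. The exact robustness coefficient of majority vote, as a rule for aggregating sign vectors, was computed in \cite{Paz}. Here we optimize over the encoders as well. Robust algorithms for distributed sparse regression are given in \cite{WZL,WLS}.

The standard lower bounds for corrupted clients \cite{CGR,Yin} compare the laws of the raw data. In our setting they bound the tolerable fraction by $\calO(\sqrt n/\eta)$, which says nothing at low noise. The communication bounds of \cite{BGMNW,BHO} also weaken as the noise vanishes, and in Gaussian location models they give no gain beyond one bit per coordinate. The closest work in spirit is \cite{ASZ}, which shows that short messages strengthen manipulation attacks on discrete distributions. Nearly noiseless regression under information constraints is studied in \cite{SSV,OAI}. Those papers prove sample lower bounds for streaming learners with subquadratic memory, and do not bound the distance between the message laws of neighboring supports. We know of no earlier bound that shows the vote to be optimal at low noise, even up to constants.

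\paragraph{Our Contribution.}
We determine the breakdown point of one-shot support recovery, that is, the largest tolerable fraction of rogue clients.
\begin{itemize}
\item \textbf{An exact value.} We find its asymptotic value and show that a signed version of the vote in \cite{BH} attains it (Corollary~\ref{cor:exact}).
\item \textbf{Extra bits do not help.} The value does not change between $2$ and $(\frac12-\epsilon)\log_2n$ bits per coordinate.
\item \textbf{A sharp threshold.} With $o(s)$ samples per client and vanishing noise, the breakdown point jumps from $0$ to $\frac12$ at $\frac12\log_2s$ bits per coordinate (Corollary~\ref{cor:all}).
\end{itemize}
The main work is the converse, which covers arbitrary encoders. It rests on a Fisher information bound for short messages that does not deteriorate as the noise level falls to $1/s$.

\section{Preliminaries}

\subsection{Notation and Problem Setup}

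We write $[d]=\{1,\dots,d\}$, $|\cdot|$ for the Euclidean norm and $\one_j$ for the $j$-th basis vector. The standard Gaussian measure in any dimension is $\gamma$, and $\gamma_\mu=N(\mu,I)$. The standard normal distribution function is $\Phi$, and $\chi_n$ is the norm of a standard Gaussian vector in $\real^n$. Logarithms are natural unless marked otherwise.

For $s\ge2$, the unknown parameter lies in
\[
\calW=\{w\in\real^d:\ |w|^2\le s,\ \ |w_j|\ge1\text{ whenever }w_j\ne0\}.
\]
Every such vector has at most $s$ nonzero entries. Client $i\in[g]$ holds $n$ samples,
\[
y_i=X_iw^*+\eta e_i ,
\]
where $X_i\in\real^{n\times d}$ and $e_i\in\real^n$ have independent $N(0,1)$ entries. The $j$-th column of $X_i$ is $X_{ij}$. We set
\[
v=s-1+\eta^2 .
\]

\subsection{Problem Statement}

In a \emph{one-shot protocol}, every client sends one message of at most $B=bd$ bits. The message is any function of the client's data, its private randomness and a public random seed. Different clients may use different encoders. The server sees the seed and the messages, and outputs a subset of $[d]$.

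An adversary knows $w^*$ and the seed. It selects at most $\beta g$ rogue clients before the data are drawn. It then sees all the data and chooses the rogue messages. We call $\beta$ \emph{tolerable} if there are protocols whose probability of not returning the support of $w^*$ tends to zero as $g\to\infty$, uniformly over $w^*\in\calW$ and over adversaries. The \emph{breakdown point} $\beta^*$ is the supremum of the tolerable fractions.

\begin{problem}[Breakdown Point]
Determine $\beta^*$ as a function of the local sample size $n$ and the number $b$ of bits per coordinate.
\end{problem}

\section{Our Method}

We use two protocols. Voting is the better one for short messages, and forwarding is the better one for long messages.

\subsection{Client Level Computations}

\paragraph{Voting.}
Client $i$ computes $\hat\alpha_{ij}=\ip{X_{ij}}{y_i}/n$ and sends
\[
R_{ij}=\sign(\hat\alpha_{ij})\,\one\{|\hat\alpha_{ij}|>\lambda\},\qquad j\in[d].
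\]
This is the sign of the soft-thresholded estimate of \cite{BH}. We use $\lambda=0$, which needs $b=1$, or $\lambda=\frac12$, for which $b=2$ suffices.

\paragraph{Forwarding.}
Let $6\le b\le d$ and $\nu=34\cdot2^{-b}$. The client takes its first sample $(x,y)$ and forms $z=(x,y/\sqrt{2s})\in\real^{d+1}$. It applies the layered dithered quantizer of \cite{Wilson,HL}. The seed supplies independent steps $\delta_j\sim2\nu\chi_3$ and dithers $u_j$ uniform on $[-\frac12,\frac12]$, fresh for each client. The client sends the integers $c_j=\mathrm{round}(z_j/\delta_j+u_j)$ if $\sum_j|c_j|\le2(d+1)/\nu$, and zeros otherwise. There are at most $(17/\nu)^{d+1}\le2^{B-1}$ such integer vectors.

\subsection{Information Aggregation and Constructing the Final Support}

\paragraph{Voting.}
The server selects $j$ if a fraction at least $p$ of the votes on $j$ equal $+1$, or a fraction at least $p$ equal $-1$. The threshold $p$ is given in Theorem~\ref{thm:vote}.

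\paragraph{Forwarding.}
For each client the server computes $\tilde z_j=\delta_j(c_j-u_j)$, and sets $\hat x=\tilde z_{1:d}/(1+\nu^2)$ and $\hat y=\sqrt{2s}\,\tilde z_{d+1}$. A client \emph{prefers} $w$ to $w'$ if $|\hat y-\ip{\hat x}{w}|<|\hat y-\ip{\hat x}{w'}|$. The server looks for a $w\in\calW$ that a strict majority prefers to each $w'\in\calW$ with a different support, and returns its support.

\section{Main Results and Analysis}

\subsection{Tolerable Fractions}

For $\lambda=0$, let $p_0=\frac12$ and $p_1=\E\,\Phi(\chi_n/\sqrt v)$. For $\lambda=\frac12$, let
\[
p_0=\E\,\Phi\Big(\frac{-n}{2\chi_n\sqrt{v+1}}\Big),\qquad
p_1=\E\Big[\one\{\chi_n^2\ge n/2\}\,\Phi\Big(\frac{\chi_n^2-n/2}{\chi_n\sqrt v}\Big)\Big].
\]

\begin{theorem}[Voting]\label{thm:vote}
Suppose that $\Delta=(1-\beta)(p_1-p_0)-\beta>0$. Voting with $p=(1-\beta)p_1-\Delta/2$ recovers the support with probability at least $1-2d\exp(-g\Delta^2/4)$. Hence $\beta^*/(1-\beta^*)\ge p_1-p_0$.
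\end{theorem}

\begin{proof}
Given $X_{ij}$, the variable $n\hat\alpha_{ij}$ is normal with mean $w_j^*|X_{ij}|^2$ and variance $\sigma_j^2|X_{ij}|^2$, where $\sigma_j^2=|w^*|^2-(w_j^*)^2+\eta^2$. If $w_j^*\neq0$, then $\sigma_j^2\le v$, and an honest vote has the correct sign with probability at least $p_1$. If $w_j^*=0$, then $\sigma_j^2\le v+1$, and each nonzero vote has probability at most $p_0$.

At least $g/2$ clients are honest. Apply Hoeffding's inequality with deviation $\Delta/2$ to their votes. With the stated probability, the correct sign of each support coordinate receives a fraction above $(1-\beta)p_1-\Delta/2=p$. Each sign of every other coordinate receives a fraction below $\beta+(1-\beta)p_0+\Delta/2=p$.
\end{proof}

\begin{theorem}[Forwarding]\label{thm:forward}
If $6\le b\le d$ and $\eta\le\sqrt s$, then
\[
\beta^*\ge\frac1\pi\arctan\frac{1}{3\sqrt{\eta^2+3\nu^2s}}-\calO(1/d),\qquad \nu=34\cdot 2^{-b}.
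\]
\end{theorem}

\begin{proof}
We have $|c_j|\le|z_j|/\delta_j+1$, $\E z_j^2\le1$ and $\E\chi_3^{-2}=1$. By Chebyshev's inequality, a client exceeds the limit on $\sum_j|c_j|$ with probability $\calO(1/d)$. We count such clients as rogue and analyze the unrestricted messages.

Given $z$ and the steps, the errors $\tilde z_j-z_j$ are independent and uniform on $[-\delta_j/2,\delta_j/2]$. The product of $\chi_3$ and an independent uniform variable on $[-1,1]$ is standard normal. So $\tilde z-z\sim N(0,\nu^2I)$, independently of $z$. It follows that $\hat x\sim N(0,I/(1+\nu^2))$, and that $\hat y-\ip{\hat x}{w^*}$ is an independent centered normal variable with variance $\sigma_0^2\le\eta^2+3\nu^2s$.

If $w'\in\calW$ has a different support, then $|w'-w^*|\ge1$. A ratio of independent centered normal variables is Cauchy, so a client prefers $w^*$ to $w'$ with probability
\[
\frac12+\frac1\pi\arctan\frac{|w'-w^*|}{2\sigma_0\sqrt{1+\nu^2}}\ \ge\ \frac12+\frac1\pi\arctan\frac1{3\sigma_0}.
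\]
These events are quadratic inequalities in $(\hat x,\hat y)$. They form a class of finite VC dimension, so their frequencies converge uniformly as $g\to\infty$. Rogue clients change each frequency by at most $\beta$. Below the stated bound, $w^*$ therefore wins every comparison, and no vector with another support can be returned.
\end{proof}

\subsection{A Matching Bound for All Protocols}

\begin{theorem}[Converse]\label{thm:converse}
For every $\epsilon\in(0,1)$ and $A\ge1$ there is a constant $C$ with the following property. If
\begin{equation}\label{eq:regime}
s\ge C,\qquad d\ge s^C,\qquad 1\le n\le As,\qquad 1/s\le\eta\le\sqrt s,
\end{equation}
then for all $b\ge1$,
\[
\frac{\beta^*}{1-\beta^*}\le2\Phi\Big(\frac12\sqrt{\frac nv}\Big)-1+C\,\frac{n^\epsilon\,2^{(1+\epsilon)b}}{\sqrt s}.
\]
\end{theorem}

In the two corollaries, $\epsilon$ and $A$ are fixed, and \eqref{eq:regime} holds with a large enough $C=C(\epsilon,A)$.

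\begin{corollary}[Voting is optimal]\label{cor:exact}
If $n\to\infty$ and $2\le b\le(\frac12-\epsilon)\log_2n$, then
\[
\beta^*=(1+o(1))\Bigg(1-\frac{1}{2\Phi\big(\frac12\sqrt{n/(s+\eta^2)}\big)}\Bigg),
\]
and voting attains this value. If $n=o(s)$, the same holds for $b=1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:converse} with $\epsilon/2$. Its last term is $o(\sqrt{n/s})$. For the other direction, pass to a subsequence along which $n/v\to\alpha$. If $\alpha>0$, the choice $\lambda=\frac12$ gives $p_1-p_0\to2\Phi(\sqrt\alpha/2)-1$. If $\alpha=0$, the choice $\lambda=0$ gives $p_1-p_0\sim\sqrt{n/(2\pi v)}\sim2\Phi(\frac12\sqrt{n/v})-1$.
\end{proof}

\begin{corollary}[All message lengths]\label{cor:all}
If $\eta\le1$ and $b\ge1$, then
\[
\frac1C\min\Big\{1,\frac{\sqrt n+2^b}{\sqrt s}\Big\}\le\beta^*\le C\,\frac{\sqrt n+2^{(1+\epsilon)b}}{\sqrt s}.
\]
Suppose also that $n=o(s)$ and $\eta\to0$. Then $\beta^*\to0$ if $b\le(\frac12-\epsilon)\log_2s$, and $\beta^*\to\frac12$ if $b-\frac12\log_2s\to\infty$.
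\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:vote} with $\lambda=0$, Theorem~\ref{thm:forward}, and monotonicity in $b$. For the upper bound, apply Theorem~\ref{thm:converse} with a small $\epsilon'$ and use Young's inequality, $n^{\epsilon'}2^{(1+\epsilon')b}\le\sqrt n+2^{b(1+\epsilon')/(1-2\epsilon')}$. Finally, $\beta^*\le\frac12$ by Lemma~\ref{lem:attack} below with $\tau=1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
For a given encoder, let $P_w$ be the law of an honest message under the parameter $w$. The first lemma adapts the classical contamination argument \cite{CGR} to encoders that vary with the client and the seed.

\begin{lemma}\label{lem:attack}
Let $(w,w')$ be a random pair in $\calW$ with different supports. If $\E\,\TV(P_w,P_{w'})\le\tau$ for every randomized $B$-bit encoder, then $\beta^*/(1-\beta^*)\le\tau$.
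\end{lemma}

We may assume $b\le\log_2s$, since otherwise the claimed bound exceeds $1$. It is enough to treat $\epsilon\le\frac1{10}$ and prove the theorem with $5\epsilon$ in place of $\epsilon$.

\paragraph{The hard parameters.}
Let $k=\lceil1/\epsilon\rceil$, $r=2k+1$ and $N=\lfloor(1-\epsilon)d/r\rfloor$. Split the first $rN$ coordinates into $N$ \emph{cells} of size $r$. The remaining $d_0\ge\epsilon d$ coordinates are \emph{test coordinates}. Put
\[
m_0=\lceil C_0\log s\rceil,\qquad G=\Big\lfloor\frac{s-1}{2rm_0}\Big\rfloor,\qquad m=Gm_0,
\]
where $C_0=C_0(\epsilon,A)$ is fixed in Appendix~\ref{app:batch}. For large $s$ we have $2r\le(s-1)/m\le4r$.

Choose distinct cells $J_1,\dots,J_m$ uniformly at random. Choose $a_1,\dots,a_m$ independently and uniformly from
\[
\mathcal A=\big\{a\in\real^r:\ |a|=1,\text{ all entries of $a$ lie in }[(2r)^{-1/2},(2/r)^{1/2}]\big\}.
\]
Let $w$ equal $\sqrt{(s-1)/m}\,a_l$ on cell $J_l$ and zero elsewhere. Then $|w|^2=s-1$, and the nonzero entries of $w$ lie in $[1,3]$. Let $w'=w+\one_j$ for a uniform test coordinate $j$. Both vectors are in $\calW$.

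\paragraph{Short messages do not notice the residual.}
From now on we consider one client. Let $X$ denote its first $rN$ columns, and let $X'$ denote the matrix of its test columns $x_j$. For an encoder of $X$, let $Q_{w,u}$ be the law of the message conditional on $Xw+\eta e=u$. Put $n_*=2n+3\log s$.

\begin{lemma}\label{lem:main}
Assume \eqref{eq:regime} with $C$ large enough. For every randomized $B$-bit encoder of $X$ and every $y$ with $|y|^2\le vn_*$, there is a positive semidefinite matrix $H$ with $\tr H\le Cn^\epsilon4^{(1+5\epsilon)b}/s$ such that
\[
\E_w\,\TV(Q_{w,y},Q_{w,y-x})\le\sqrt{x^\T Hx}+1/s\qquad\text{whenever }|x|^2\le n_*.
\]
\end{lemma}

\paragraph{Comparing the two supports.}
Once $(X',y)$ is fixed, the client's encoder is an encoder of $X$. The message then has law $Q_{w,y}$ under $w$ and law $Q_{w,y-x_j}$ under $w'$. Given $X'$, the response has law $N(0,vI)$ under $w$ and law $N(x_j,vI)$ under $w'$. Hence
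\[
\TV(P_w,P_{w'})\le\E\Big[2\Phi\Big(\frac{\chi_n}{2\sqrt v}\Big)-1\Big]+\E_{X',y}\,\TV(Q_{w,y},Q_{w,y-x_j}),
\]
where $y\sim N(0,vI)$ is independent of $X'$. By concavity, the first term is at most $2\Phi(\frac12\sqrt{n/v})-1$.

We average the second term over $w$ and $j$. Since $\prob(\chi_n^2>n_*)\le1/s$, the norm conditions in Lemma~\ref{lem:main} fail with probability at most $2/s$. The matrix $H$ may depend on $(X',y)$, but it does not depend on $j$. Moreover,
\[
\frac1{d_0}\sum_j\sqrt{x_j^\T Hx_j}\le\sqrt{\tr H}\,\frac{\|X'\|_{\mathrm{op}}}{\sqrt{d_0}},
\qquad \E\|X'\|_{\mathrm{op}}\le\sqrt{d_0}+\sqrt n\le2\sqrt{d_0}.
\]
So the second term averages to at most $2(Cn^\epsilon4^{(1+5\epsilon)b}/s)^{1/2}+3/s$. Lemma~\ref{lem:attack} completes the proof.
\end{proof}

\subsection{Time Complexity}

Voting takes $\calO(nd)$ operations at each client and $\calO(gd)$ at the server. If $n/v$ converges to a positive constant and $\beta$ is a constant below the limit in Corollary~\ref{cor:exact}, then $g=\calO(\log d)$ clients suffice. We make no efficiency claim for the server in the forwarding protocol.

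\section{Discussion on Robustness}

Fix $\beta\in(0,\frac12)$. Inverting Corollary~\ref{cor:exact} shows that the local sample size which is necessary and sufficient for tolerating $\beta$ is
\[
n=(4+o(1))\,(s+\eta^2)\,\Big[\Phi^{-1}\Big(\frac1{2(1-\beta)}\Big)\Big]^2 .
\]
At low noise this is about $0.078s$ for $\beta=0.1$, $0.74s$ for $\beta=0.25$, and $3.7s$ for $\beta=0.4$. As $\beta\uparrow\frac12$, the coefficient of $s$ is asymptotic to $8\log\frac1{1-2\beta}$. Thus the sufficient condition in \cite{BH} has the right dependence on both $s$ and $1-2\beta$. In this regime our threshold $p$ tends to $\frac12$, so the optimal rule is asymptotically a plain majority of signed votes.

The converse uses a weak adversary, which never looks at honest data. It therefore also holds for stronger adversaries, and for any class of designs that contains the standard Gaussian one. Some lower bounds on $d$ and $\eta$ are needed. A client can find the support alone if $d\le n/2$ and $\eta\to0$, or if $\eta=0$ and $n\ge2s$.

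\section{Concluding Remarks}

A one-shot protocol that survives a constant fraction of rogue clients needs either $\Omega(s)$ samples per client or nearly $\frac12\log_2s$ bits per coordinate. Below that message length, no encoder improves on signed voting by a constant amount. We have not optimized the exponent in $d\ge s^C$, and Corollary~\ref{cor:all} leaves a factor $2^{\epsilon b}$. The exact breakdown point at constant noise and $b>\frac12\log_2s$ remains open.

\appendix

\section{Proof of Lemma \ref{lem:attack}}

Let $\tau<\tau'<\beta/(1-\beta)$ and fix a protocol. Given the seed, let $P_i,P_i'$ be the laws of client $i$'s message under $w,w'$. Put $\tau_i=\TV(P_i,P_i')$ and $\bar\tau=\frac1g\sum_i\tau_i$. By Markov's inequality and averaging, there is a fixed pair $(w,w')$ for which $\bar\tau\le\tau'$ with probability at least $1-\tau/\tau'$ over the seed.

For such a seed, corrupt each client $i$ independently with probability $\tau_i/(1+\tau_i)$. A corrupted client samples its message from $(P_i'-P_i)_+/\tau_i$ if $w^*=w$, and from $(P_i-P_i')_+/\tau_i$ if $w^*=w'$. In both cases the messages are independent with laws $\max(P_i,P_i')/(1+\tau_i)$.

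By concavity, the expected corrupted fraction is at most $\tau'/(1+\tau')<\beta$. So the budget is exceeded with probability $o(1)$ as $g\to\infty$, and in that case the adversary does nothing. Under one of the two parameters, the server errs with probability at least $\frac12(1-\tau/\tau')-o(1)$. \qed

\section{Proof of Lemma \ref{lem:main}}

We split $Xw+\eta e$ into $G$ sums of $\calO(\log s)$ terms each. We show that the message has small Fisher information about each sum, and that the $G$ scores are nearly orthogonal.

\paragraph{Conventions.}
Constants $C$ depend only on $\epsilon$ and $A$, and \emph{polynomial} means at most $s^C$. A quantity is \emph{negligible} if, for every fixed $K$, its absolute value is at most $s^{-K}$ once $s$ and $\log d/\log s$ exceed a constant depending only on $\epsilon,A,K$. We write $\approx$ for equality up to a negligible term. If two laws are negligibly close in total variation and a variable has polynomial second moment under both, then its two expectations differ negligibly, by the Cauchy--Schwarz inequality.

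\paragraph{The experiment.}
Under $\prob$, the matrix $X$ is standard Gaussian and $M$ is its message. Write $X_J\in\real^{n\times r}$ for the columns in cell $J$. Let $\Pi$ be a uniform set of $t$ cells, with $t$ given by Lemma~\ref{lem:pin}, and put
\[
\omega=(M,\Pi,X_\Pi).
\]
Draw $J_1,\dots,J_m$ without replacement outside $\Pi$. This does not change the law of $w$.

\begin{lemma}\label{lem:pin}
Let $N_0=\lfloor N^{1/4}\rfloor$. There is $t\le\epsilon N$ with the following property. Draw $2N_0$ pairs $(J,X_J)$ without replacement outside $\Pi$. Their joint law with $\omega$ is negligibly close in total variation to the law under which, given $\omega$, they are independent copies of one such pair.
\end{lemma}

Let $\sigma=\eta/\sqrt v$ and $\kappa=\sqrt{1-\sigma^2}$. Write $e=m^{-1/2}\sum_le_l$ with independent $e_l\sim\gamma$. \emph{Block} $l$ is the tuple $(J_l,a_l,X_{J_l},e_l)$. Group the blocks into $G$ \emph{batches} of size $m_0$, and let $\theta_i$ list the pairs $(J_l,a_l)$ in batch $i$. Define
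\[
U_l=\kappa X_{J_l}a_l+\sigma e_l,\qquad
Y_i=\frac1{\sqrt{m_0}}\sum_{l\in\text{batch }i}U_l,\qquad
\rho_i=\frac1{\sqrt{m_0}}\sum_{l\in\text{batch }i}\Big(U_l-\frac{e_l}\sigma\Big).
\]
Then $Xw+\eta e=\sqrt{v/G}\sum_iY_i$. The vectors $Y_i\sim\gamma$ and $\rho_i\sim N(0,\kappa^2\sigma^{-2}I)$, for $i\in[G]$, are mutually independent. Also $\kappa^2\sigma^{-2}\le s^3$.

To \emph{truncate} a vector means to replace it by zero if its norm exceeds $s^3$. Since $\E|\rho_i|^K=\calO(s^{2K})$ for each fixed $K$, truncating a conditional expectation of $\rho_i$ changes it negligibly in $L^2$. Let $\psi_i$ be the truncation of $\E[\rho_i\mid\omega,\theta_i,Y_i]$.

We use two other laws. Let $\prob_u$, with expectation $\E_u$, be $\prob$ conditioned on $Xw+\eta e=u$. Next let
\[
\mu=y/\sqrt{vm},\qquad\ell(z)=\exp(\ip\mu z-|\mu|^2/2),
\]
and let $\tilt$ be $\prob$ reweighted by $\prod_{l\le m_0}\ell(U_l)$. This weight is a function of $Y_1$, and $Y_1\sim N(y/\sqrt{vG},I)$ under $\tilt$. Since $|\mu|^2\le n_*/m\le C$, the second moment $e^{m_0|\mu|^2}$ of the weight is polynomial.

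\begin{lemma}\label{lem:transfer}
Let $|u-y|^2\le n_*$.
\begin{enumerate}
\item[(a)] If $\varphi\ge0$ is a polynomially bounded function of $(\omega,\theta_1,Y_1)$, then $\E_u\varphi\le2\E_\tilt\varphi$ up to a negligible term.
\item[(b)] Let $\Xi\in\real^n$ be a function of $(\omega,\theta_i,Y_i)$ and the batches other than $i$, with $\E_u|\Xi|^2$ polynomial. Then $\E_u\ip\Xi{\rho_i}\approx\E_u\ip\Xi{\psi_i}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:batch}
$\E_\tilt|\psi_1|^2\le Cn^\epsilon4^{(1+5\epsilon)b}$.
\end{lemma}

\paragraph{Conclusion.}
Fix a function $h(M,w)$ with $|h|\le1$, and let $\Psi(u)=\E_uh$. Under $\prob_u$, we have $Y_i=u/\sqrt{vG}+W_i$, where the law of $(W_i)$ does not depend on $u$. Given $Y_1,\dots,Y_G$, the density of $(X,\theta_1,\dots,\theta_G)$ relative to its unconditional law is
\[
\prod_i\sigma^{-n}\exp\Big(\frac{|Y_i|^2}{2}-\frac{|Y_i-\kappa S_i|^2}{2\sigma^2}\Big),\qquad S_i=m_0^{-1/2}\sum_{l\in\text{batch }i}X_{J_l}a_l.
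\]
Its logarithmic gradient in $Y_i$ is $\rho_i$. For $|x|^2\le n_*$ and $|u-y|^2\le n_*$, Lemma~\ref{lem:transfer}(b) therefore gives
\[
\ip x{\nabla\Psi(u)}=\frac1{\sqrt{vG}}\sum_i\E_u[h\ip x{\rho_i}]\approx\frac1{\sqrt{vG}}\,\E_u\Big[h\sum_i\ip x{\psi_i}\Big].
\]
For $i\neq i'$, two more applications of the same lemma give
\[
0=\E_u[\ip x{\rho_i}\ip x{\rho_{i'}}]\approx\E_u[\ip x{\psi_i}\ip x{\rho_{i'}}]\approx\E_u[\ip x{\psi_i}\ip x{\psi_{i'}}].
\]
Set $H=\frac2v\E_\tilt[\psi_1\psi_1^\T]$. By the Cauchy--Schwarz inequality, the symmetry among batches and Lemma~\ref{lem:transfer}(a),
\[
|\ip x{\nabla\Psi(u)}|\le\sqrt{x^\T Hx}+1/s .
\]
Integrate along the segment from $y$ to $y-x$ and take the supremum over $h$. The law of $w$ is the same under every $\prob_u$, so this bounds $\E_w\TV(Q_{w,y},Q_{w,y-x})$. Lemma~\ref{lem:batch} bounds $\tr H$. \qed

\section{Proof of Lemma \ref{lem:pin}}

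This is the pinning argument of \cite{Mon,RT}. Let $\pi$ be a uniform permutation of the cells, and put
\[
I_t=I\big(X_{\pi(t+1)};\,M,X_{\pi(1)},\dots,X_{\pi(t)}\mid\pi\big).
\]
By exchangeability, $I_t$ is nondecreasing. Since the cells are independent, the chain rule gives $\sum_{t<N}I_t\le B\log2$. Hence $I_{\lfloor\epsilon N\rfloor}\le Cb\le C\log s$. By the pigeonhole principle, some $t\le\epsilon N-2N_0$ satisfies $I_{t+2N_0}-I_t\le CN_0(\log s)/N$.

Take $\Pi=\{\pi(1),\dots,\pi(t)\}$. Given $(\omega,\pi)$, compare the joint law of the next $2N_0$ cells with the product of their marginals. The expected relative entropy is
\[
\sum_{i<2N_0}(I_{t+i}-I_t)\le CN_0^2(\log s)/N,
\]
which is negligible. Apply Pinsker's inequality. Drawing the indices with replacement costs a further $CN_0^2/N$ in total variation. \qed

\section{Proof of Lemma \ref{lem:transfer}}

By symmetry take $i=1$. We hide the other batches in a larger pool. After drawing $\Pi$ and the first batch, draw a uniform set $T$ of $N_0$ further cells. Then draw the remaining $m'=m-m_0$ indices from $T$. This leaves the experiment unchanged. Let $\mathcal H$ consist of $X$, $\omega$, $T$ and the first batch.

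\paragraph{Part (a).}
We prove the claim for all polynomially bounded functions $\varphi\geq0$ of $\mathcal H$. The density of $\mathcal H$ under $\prob_u$ relative to $\prob$ is $\Lambda(Y_1)\,\mathcal L$. Here $\Lambda$ is the density of $N(u/\sqrt{vG},(1-1/G)I)$ relative to $\gamma$. The factor $\mathcal L$ is the density of $X_T$ relative to $\gamma$, given that
\[
\frac1{\sqrt{G-1}}\sum_{i\ge2}Y_i=z,\qquad z=\frac{u\sqrt{G/v}-Y_1}{\sqrt{G-1}}.
\]
Under $\prob_u$, we have $|z|^2\le Cs$ except with negligible probability.

We bound $\mathcal L$ by the second moment method, as in \cite{RXZ}. Let $\bar w,\bar w'$ be two independent draws, within $T$, of the part of $w$ outside the first batch, scaled to unit norm. Put $\varrho=\kappa^2\ip{\bar w}{\bar w'}$. Integrating over $X_T$ gives the joint density at $(z,z)$ of two $\varrho$-correlated standard Gaussian vectors, divided by the product of their marginal densities. Thus
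\[
\int\mathcal L^2\,d\gamma=\E\Big[(1-\varrho^2)^{-n/2}\exp\Big(\frac{\varrho|z|^2}{1+\varrho}\Big)\Big].
\]
If the two draws share $j$ cells, then $0\le\varrho\le\kappa^2j/m'$. By convexity,
\[
-\log(1-\varrho^2)\le-\log(1-\varrho)\le(j/m')\log\sigma^{-2}.
\]
Since $n\le Cm'$ and $\sigma^{-2}\le2s^3$, the integrand is at most $s^{Cj}$. The probability of sharing $j$ cells is at most $(m^2/N_0)^j$. So $\int\mathcal L^2d\gamma-1\le\sum_{j\ge1}(s^Cm^2/N_0)^j$ is negligible, and $\E_u\varphi\approx\E[\Lambda\varphi]$.

It remains to compare $\Lambda$ with the weight defining $\tilt$. Under $\Lambda\prob$, write $Y_1=u/\sqrt{vG}+\sqrt{1-1/G}\,\zeta$ with $\zeta\sim\gamma$. Put $\delta=(u-y)/\sqrt{vG}$, so that $|\delta|^2\le C/G$. The logarithm of the ratio of the two weights is
\[
-\frac n2\log\Big(1-\frac1G\Big)-\frac{|\zeta|^2}{2G}+\sqrt{1-1/G}\,\ip\delta\zeta+\frac{|\delta|^2}2 .
\]
This quadratic polynomial in $\zeta$ has mean and variance $\calO(n/G^2+1/G)=\calO(s^{-1}\log^2s)$. By Gaussian and chi-square tail bounds, it exceeds $\log2$ with negligible probability. This proves (a).

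\paragraph{Part (b).}
Under $\prob$, define
\[
\psi^\circ=\E[\rho_1\mid\omega,\theta_1,Y_1],\qquad\psi'=\E[\rho_1\mid\omega,\theta_1,Y_1,T,X_T].
\]
Given the variables that define $\psi'$, the other batches are independent of $\rho_1$. So conditioning on them as well leaves $\psi'$ unchanged.

Under $\prob_u$, the noise $e_m$ is determined by $Y_1$ and the rest of the other batches. The law of all variables except $e_m$ has a density relative to $\prob$ that depends only on those same quantities. Hence $\psi'$ is also the conditional expectation of $\rho_1$ under $\prob_u$, given $(\omega,\theta_1,Y_1,T,X_T)$ and the other batches. In particular,
\[
\E_u\ip\Xi{\rho_1}=\E_u\ip\Xi{\psi'}\approx\E_u\ip\Xi{\bar\psi'},
\]
where $\bar\psi'$ is the truncation of $\psi'$. It remains to show that $\E_u|\Delta'|^2$ is negligible for $\Delta'=\bar\psi'-\psi_1$. Note that $|\Delta'|\le2s^3$.

Under $\prob$ we have
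\[
\E|\Delta'|^2\approx\E\ip{\Delta'}{\psi'-\psi^\circ}=\E\ip{\Delta'}{\rho_1-\psi^\circ}.
\]
Change the law so that the first batch and $(T,X_T)$ are independent given $\omega$, with the same conditional marginals. By Lemma~\ref{lem:pin}, this changes the last expectation negligibly. After the change that expectation is zero. Thus $\E|\Delta'|^2$ is negligible. The weight defining $\tilt$ has polynomial second moment, so $\E_\tilt|\Delta'|^2$ is negligible too. Since $\Delta'$ is a function of $\mathcal H$, the proof of part (a) transfers this to $\prob_u$. \qed

\section{Proof of Lemma \ref{lem:batch}}\label{app:batch}

If a random vector $U$ has density $q$ relative to $\gamma$, write
\[
\calD(U)=\int q\log q\,d\gamma,\qquad\calI(U)=\int\frac{|\nabla q|^2}q\,d\gamma .
\]
We write $\calD(U\mid Z)$ and $\calI(U\mid Z)$ for these quantities under the conditional law given $Z$; they are functions of $Z$. We use the standard inequality $|\E U|^2\le2\calD(U)$.

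The next lemma says that random coefficients turn a bound on a density into a bound on Fisher information. The one after it says that a constant fraction of smooth summands is enough.

\begin{lemma}\label{lem:smooth}
Let $V\in\real^{n\times r}$ and $e\in\real^n$ be independent and standard Gaussian, and let $a$ be uniform on $\mathcal A$. Let $L\ge0$, and let $0\le F\le e^L$ satisfy $\E F(V)\le1$. Put $q_a(u)=\E[F(V)\mid\kappa Va+\sigma e=u]$. Then
\[
\E_a\int\frac{|\nabla q_a|^2}{q_a}\,d\gamma\le C_k\,e^{L/k},
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $U_1,\dots,U_{m_0}$ be independent random vectors with smooth positive densities and finite second moments. Let $Y=m_0^{-1/2}\sum_lU_l$ and $1\le m_1\le m_0/2$. Then
\[
\calI(Y)\le|\E Y|^2+\frac{2m_0}{m_1^2}\Big(\sum_{l\le m_1}\calI(U_l)+2\sum_{l\le m_0}\calD(U_l)\Big).
\]
\end{lemma}

\paragraph{One block.}
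Write $(J,a,V,e)$ for the first block and $U=U_1$. Let $F_{\omega,J}$ be the density of $V$ given $(\omega,J)$ under $\prob$, relative to $\gamma$. Set
\[
\iota=\frac{B\log2}{N-t}+1,\qquad L=(1+\epsilon)(\iota+1),\qquad\xi=\one\{F_{\omega,J}(V)\le e^L\},\qquad Z=(\omega,J,a,\xi).
\]
The block is \emph{good} if $\xi=1$. Since $N-t\ge(1-2\epsilon)d/r$ and $r/k\le2+\epsilon$,
\begin{equation}\label{eq:L}
e^{L/k}\le C\,4^{(1+5\epsilon)b}.
\end{equation}

Given $\omega$, the cells outside $\Pi$ have joint density at most $1/\prob(M\mid\Pi,X_\Pi)$ relative to $\gamma$. Relative entropy with respect to a product measure is superadditive, so
\begin{equation}\label{eq:info}
\E[\log F_{\omega,J}(V)\mid\omega]\le\frac1{N-t}\log\frac1{\prob(M\mid\Pi,X_\Pi)}.
\end{equation}
The right side has mean at most $\iota-1$. It exceeds $\iota$ with probability at most $e^{-(N-t)}$. When it does not, the inequality $x\log x\ge-1$ gives $\E[\log_+F_{\omega,J}(V)\mid\omega]\le\iota+1$. Markov's inequality then gives
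\begin{equation}\label{eq:good}
\prob(\xi=1\mid\omega)\ge\epsilon/2.
\end{equation}

Let $q$ be the function $q_a$ of Lemma~\ref{lem:smooth} for $F=F_{\omega,J}\one\{F_{\omega,J}\le e^L\}$. Define
\[
\mathcal F(u)=\E_{\omega,J,a}\frac{|\nabla q(u)|^2}{q(u)},\qquad\mathcal K(u)=\KL(\prob_{Z\mid U=u}\,\|\,\prob_Z).
\]
Lemma~\ref{lem:smooth} bounds $\int\mathcal F\,d\gamma$. By \eqref{eq:info}, $\int\mathcal K\,d\gamma=I(U;Z)\le I(V;\omega,J)+\log2\le\iota$. Hence $\int(\mathcal F+\mathcal K)\,d\gamma\le Ce^{L/k}$.

We also need pointwise bounds. The variables $U\to(V,a)\to Z$ form a Markov chain. Given $a$ and $U=u$, we have $Va\sim N(\kappa u,\sigma^2I)$, and the rest of $V$ is standard Gaussian. Data processing for Fisher information and for relative entropy gives
\[
\mathcal F(u)\le n\kappa^2/\sigma^2\le Cs^4,\qquad\mathcal K(u)\le|u|^2/2+n\log(1/\sigma).
\]
Under $\gamma_\mu$, we have $\ell\le\Gamma:=\exp(|\mu|^2/2+5|\mu|\sqrt{\log s})$ except with probability $s^{-12}$. By the pointwise bounds, the exceptional set contributes $o(1)$ to $\int(\mathcal F+\mathcal K)\,d\gamma_\mu$. Recall that $|\mu|^2\le Cn_*/s$. If $n\le s/\log s$, then $\Gamma\le C$. Otherwise $\Gamma\le e^{C\sqrt{\log s}}$. In both cases $\Gamma\le Cn^\epsilon$.

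Let $\tilt_1$ be $\prob$ reweighted by $\ell(U)$ alone. Under $\tilt_1$ we have $U\sim\gamma_\mu$, and the law of $Z$ given $U$ is unchanged. For a good block, the density of $U$ given $Z$ relative to $\gamma_\mu$ is proportional to $q$. Also, $\E_{\tilt_1}\calD(U-\mu\mid Z)$ is the mutual information of $U$ and $Z$ under $\tilt_1$, which is at most $\int\mathcal K\,d\gamma_\mu$. Therefore
\begin{equation}\label{eq:block}
\E_{\tilt_1}\big[\xi\,\calI(U-\mu\mid Z)+\calD(U-\mu\mid Z)\big]\le\int(\mathcal F+\mathcal K)\,d\gamma_\mu\le Cn^\epsilon e^{L/k}.
\end{equation}

\paragraph{Making the blocks independent.}
For any function $\varphi$, the quantity $\E[\varphi(U)\mid X,\omega]$ is an average over the $N-t$ independent cells outside $\Pi$. By Jensen's inequality,
\[
\E\Big|\E[\varphi(U)\mid\omega]-\int\varphi\,d\gamma\Big|^2\le\frac1{N-t}\int|\varphi|^2d\gamma .
\]
Call $\omega$ \emph{regular} if \eqref{eq:good} holds and this deviation is at most $N^{-1/4}$ for each of the four functions $\ell$, $\ell^2$, $1/\ell$ and $u\mapsto(u-\mu)\ell(u)$. Irregular $\omega$ have negligible probability.

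Define a law $\tilde\tilt$ as follows. Draw $\omega$ from $\prob$ conditioned on being regular. Then draw $m_0$ blocks independently from $\tilt_1(\cdot\mid\omega)$. As laws of $\omega$ and the first batch, $\tilt$ and $\tilde\tilt$ are negligibly close. To see this, multiply the two laws in Lemma~\ref{lem:pin} by $\prod_{l\le m_0}\ell(U_l)$. On regular $\omega$, this weight has polynomial second moment under both. Under the independent law, its conditional mean is $1+\calO(m_0N^{-1/4})$.

The law of $\omega$ and one block under $\tilde\tilt$ has density at most $2$ relative to $\tilt_1$, and this density depends only on $\omega$. So \eqref{eq:block} also holds under $\tilde\tilt$, and $\E_{\tilde\tilt}|\rho_1|^4\le Cm_0^2s^8$. By \eqref{eq:good} and the Cauchy--Schwarz inequality,
\[
\tilde\tilt(\xi=1\mid\omega)\ge\frac{(\epsilon/2)^2}{\E[1/\ell(U)\mid\omega]\;\E[\ell(U)\mid\omega]}\ge c_0>0.
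\]
The constant $c_0$ does not depend on $C_0$, because $|\mu|^2\le4rn_*/(s-1)$. Take $C_0=160/c_0$ and $m_1=\lfloor c_0m_0/2\rfloor$. Let $\mathcal E$ be the event that at least $m_1$ blocks of the batch are good. By Chernoff's bound, $\tilde\tilt(\mathcal E^c)\le e^{-c_0m_0/8}\le s^{-20}$.

\paragraph{The batch.}
The weight defining $\tilt$ depends only on $Y_1$, so it does not change $\E[\rho_1\mid\omega,\theta_1,Y_1]$. Hence
\[
\E_\tilt|\psi_1|^2=\E_\tilt\big[2\ip{\psi_1}{\rho_1}-|\psi_1|^2\big]\approx\E_{\tilde\tilt}\big[2\ip{\psi_1}{\rho_1}-|\psi_1|^2\big].
\]
The integrand is at most $|\rho_1|^2$, so $\mathcal E^c$ contributes $o(1)$.

Let $\mathbf Z=(Z_1,\dots,Z_{m_0})$ collect the variables $Z$ of the blocks. Under $\tilde\tilt$, differentiating the Gaussian convolution shows that $\E[\rho_1\mid\mathbf Z,Y_1]$ is the logarithmic gradient of the density of $Y_1$ given $\mathbf Z$, relative to $\gamma_{\sqrt{m_0}\mu}$. Since $\psi_1$ is a function of $(\mathbf Z,Y_1)$, the event $\mathcal E$ contributes at most
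\[
\E_{\tilde\tilt}\big[\one_{\mathcal E}\,\calI(Y_1-\sqrt{m_0}\,\mu\mid\mathbf Z)\big].
\]
Given $\mathbf Z$, the vectors $U_l-\mu$ are independent. Apply Lemma~\ref{lem:sum} to them, with $m_1$ good blocks listed first. By \eqref{eq:block} and $m_0/m_1\le C$, the sums in that lemma contribute at most $Cn^\epsilon e^{L/k}$.

For the mean term, put $\bar u_l=\E_{\tilde\tilt}[U_l-\mu\mid Z_l]$. Given $\omega$, these vectors are independent and identically distributed. By regularity, their mean has norm at most $2N^{-1/4}$. Thus
\[
\E_{\tilde\tilt}\Big|m_0^{-1/2}\sum_l\bar u_l\Big|^2\le2\,\E_{\tilde\tilt}\calD(U-\mu\mid Z)+4m_0N^{-1/2}\le Cn^\epsilon e^{L/k}.
\]
Together with \eqref{eq:L}, this proves the lemma. \qed

\section{Proof of Lemma \ref{lem:smooth}}

We may assume that $F$ is not almost everywhere zero. Then $q_a$ is positive and smooth, with bounded derivatives. Typical projections of a measure are known to gain Sobolev regularity \cite{PS}. We need a version whose constants do not depend on $n$. We obtain it from the Hermite correlation identity, which is used in a similar way in \cite{DKS}.

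\paragraph{A Sobolev bound.}
Let $\mathsf P_aF(u)=\E[F(V)\mid Va=u]$. This operator preserves Hermite degree. On functions of degree $K$, the operator $\mathsf P_a\mathsf P_{a'}^*$ is multiplication by $\ip a{a'}^K$. Consider the map $F\mapsto(\mathsf P_aF)_{a\in\mathcal A}$ restricted to degree $K$. By Schur's test, its squared norm is at most
\[
\sup_a\E_{a'}|\ip a{a'}|^K\le C_k\int_{-1}^1|x|^K(1-x^2)^{k-1}dx\le C_k(K+1)^{-k}.
\]
Here we used that $a'$ has bounded density on the unit sphere of $\real^{2k+1}$. The degree $K$ part $q_{a,K}$ of $q_a$ is $\kappa^K$ times that of $\mathsf P_aF$. Hence
\begin{equation}\label{eq:sob}
\E_a\sum_KK^k\|q_{a,K}\|_{L^2(\gamma)}^2\le C_k\E F(V)^2\le C_ke^L.
\end{equation}

\paragraph{Reduction to a circle.}
Let $Y,Y'\sim\gamma$ be independent, and put $f(\vartheta)=q_a(Y\cos\vartheta+Y'\sin\vartheta)$. Norms of $f$ refer to the uniform probability measure on the circle. For fixed $a$, rotation invariance gives
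\[
\E\|f\|_1\le1,\qquad\E\|f'^2/f\|_1=\int\frac{|\nabla q_a|^2}{q_a}\,d\gamma .
\]
The process $f$ is stationary, with $\E f(0)f(\vartheta)=\sum_K\|q_{a,K}\|^2\cos^K\vartheta$. Now $\cos^K\vartheta$ is the characteristic function of a sum of $K$ independent signs, whose $2k$-th moment is at most $C_kK^k$. So \eqref{eq:sob} gives $\E\|f^{(k)}\|_2^2\le C_ke^L$, where the expectation now includes $a$.

\paragraph{Interpolation.}
Let $p=k/(k-1)$. We use the Lions--Villani inequality \cite{LV}, whose proof is short. Integration by parts gives
\[
\int|f'|^{2p}f^{-p}=\frac{2p-1}{p-1}\int|f'|^{2p-2}f^{1-p}f'' .
\]
By H\"older's inequality, $\|f'^2/f\|_p\le\frac{2p-1}{p-1}\|f''\|_p$. The Gagliardo--Nirenberg inequality on an interval \cite{Nir}, with $\frac1p=\frac2k\cdot\frac12+(1-\frac2k)$, states that
\[
\|f''\|_p\le C_k\big(\|f\|_1^{1-2/k}\|f^{(k)}\|_2^{2/k}+\|f\|_1\big).
\]
Take expectations over $(a,Y,Y')$ and apply H\"older's inequality. This gives $\E\|f'^2/f\|_1\le C_ke^{L/k}$. \qed

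\section{Proof of Lemma \ref{lem:sum}}

We may assume the right side is finite. Centering a vector $U$ decreases $\calI$ by $|\E U|^2$ and $\calD$ by $|\E U|^2/2$. So we may also assume that all $U_l$ are centered.

Let $Y^{(1)}$ be the sum of the first $m_1$ vectors and $Y^{(2)}$ the sum of the others, each divided by the square root of its number of terms. The Fisher information and entropy inequalities of Stam \cite{Stam} say that, for independent centered summands, $\calI$ and $\calD$ of such a normalized sum are at most their averages over the summands. Therefore
\[
\calI(Y^{(1)})\le\frac1{m_1}\sum_{l\le m_1}\calI(U_l),\qquad\calD(Y^{(1)})+\calD(Y^{(2)})\le\frac1{m_1}\sum_{l\le m_0}\calD(U_l).
\]

Put $\alpha=m_1/m_0$. Then $Y=\sqrt\alpha\,Y^{(1)}+\sqrt{1-\alpha}\,Y^{(2)}$. Let $Y^\perp=\sqrt{1-\alpha}\,Y^{(1)}-\sqrt\alpha\,Y^{(2)}$. Let $q$ and $q_1$ be the densities of $Y$ and $Y^{(1)}$ relative to $\gamma$. The score of a sum of independent vectors is the conditional expectation of the score of either summand. Together with $Y^{(1)}=\sqrt\alpha\,Y+\sqrt{1-\alpha}\,Y^\perp$, this gives
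\[
\nabla\log q(Y)=\frac1{\sqrt\alpha}\Big(\E[\nabla\log q_1(Y^{(1)})\mid Y]-\sqrt{1-\alpha}\;\E[Y^\perp\mid Y]\Big).
\]
By the chain rule for relative entropy and the rotation invariance of $\gamma$,
\[
\E\big|\E[Y^\perp\mid Y]\big|^2\le2\,\E\,\calD(Y^\perp\mid Y)\le2\calD\big((Y,Y^\perp)\big)=2\calD(Y^{(1)})+2\calD(Y^{(2)}).
\]
Hence $\calI(Y)\le\frac2\alpha\big(\calI(Y^{(1)})+2\calD(Y^{(1)})+2\calD(Y^{(2)})\big)$, and the lemma follows. \qed

\end{document}
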